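# Instance-Wise Minimax Error Rate for Crowdsourcing and Its Attainment by Worker Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

On an open crowdsourcing platform, most workers give too few labels for their confusion matrices to be estimated. We ask how well such labels can be aggregated in the Dawid and Skene model when the ground truths, confusion matrices and workloads are fixed and unknown, and the mean number of labels per task is bounded. Our benchmark is an oracle that knows the whole instance except for the names of the tasks and workers. No method that ignores these names can beat it.

We prove that a single Bayesian worker clustering rule attains the oracle's error rate up to $o(1)$, provided that the average worker is informative and no worker labels a constant fraction of the tasks. This holds for all but a vanishing fraction of labeling budgets. It holds for every budget if the workloads are bounded or the crowd has a bounded number of distinct confusion matrices.

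We also determine the price of not knowing the crowd. With $n$ tasks, $K$ classes and Zipf workloads of tail index $\alpha$, the budget-averaged minimax regret in squared loss is $n^{-2\alpha/(d+2\alpha)}$ up to logarithmic factors, where $d=K^2-K+1$. The same rule attains this rate for every $\alpha\ge1$.

## 1. Introduction

Labels collected from a crowd are cheap but noisy, so each task is usually labeled several times and the answers are aggregated. The standard model for this process is that of Dawid and Skene (1979), in which every worker has a confusion matrix.

Imamura, Sato and Sugiyama (2018) drew attention to the *laissez-faire setting*, where workers decide how much to work and the workloads follow Zipf's law. They gave a lower bound on the minimax error rate and proposed a worker clustering (WC) model. In their experiments, the WC model remained accurate at workloads where the Dawid and Skene (DS) estimator broke down.

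Two problems remain. First, there is no benchmark that describes the best possible error in this setting. The bound of Imamura et al. never exceeds $1/n$, even when a constant fraction of the tasks receive no label. The error of an oracle that knows each worker's confusion matrix is also generally out of reach, because a worker with three labels cannot be assessed.

Second, it is not known whether clustering is the right remedy. Real crowds need not consist of clusters, and it is unclear how many clusters should be used.

For the first problem, we use the minimax error rate over all relabelings of the tasks and workers of one instance. On that instance, it is a lower bound for majority voting, EM, spectral methods, belief propagation with any prior, and every other symmetric method.

For the second problem, we prove that a Bayesian WC model asymptotically attains this benchmark, whether or not the crowd has clusters. We then show that its regret under Zipf's law has the optimal exponent. The model chooses its own number of clusters.

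These results are statistical. The rule uses exact Bayesian inference, and we do not claim that it runs in polynomial time.

## 2. Related Work

| | Worker model | Workloads | Guarantee |
|---|---|---|---|
| Karger et al. (2014) | binary, one-coin, i.i.d. | equal | error exponent up to a constant |
| Gao et al. (2016) | general, fixed | growing | exact error exponent |
| Ok et al. (2018) | binary, one-coin, known prior | equal | Bayes error at large redundancy |
| Imamura et al. (2018) | general | laissez-faire | lower bound of at most $1/n$ |
| This work | general, fixed, unknown | laissez-faire | error of the instance oracle, with the optimal regret exponent |

Theoretical studies of the DS model fall into two groups. In the first, workers give many labels, so their confusion matrices can be estimated (Zhang et al., 2014; Gao et al., 2016). In the second, workloads are small and workers are drawn from a population (Karger et al., 2014; Ok et al., 2018).

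The closest optimality theorem is that of Ok et al. They show that belief propagation with the true prior is Bayes optimal for binary one-coin workers on regular assignments with sufficiently many labels per task. Schmidt and Zdeborová (2018) identify regimes of a dense limit in which message passing misses the Bayes error, which suggests that universal optimality may be computationally hard. Worker clustering models were also proposed by Venanzi et al. (2014) and Moreno et al. (2015).

Our benchmark comes from compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009). Bayes rules with a hyperprior were studied there by Datta (1991), and sharp empirical Bayes regret rates by Polyanskiy and Wu (2021) and Shen and Wu (2022). In those problems, each unknown has its own observation. In crowdsourcing, each label depends on two unknowns, a task and a worker, so the posterior does not factorize even when the population is known.

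We borrow several techniques:

- The permanent estimate in Lemma 6 is an argument of Han and Niles-Weed (2024).
- Reducing a mixture by matching moments is standard (Ghosal and van der Vaart, 2001). Related polynomial approximations appear in Newman and Rivlin (1976) and Vinayak et al. (2019).
- Identity (7) is an analogue of the Poisson channel identity of Atar and Weissman (2012).
- Lemma 4 uses the usual method of moments (Anandkumar et al., 2014; Zhang et al., 2014).
- The lower bound uses Assouad's method (Yu, 1997).

## 3. Dawid and Skene Model

There are $n\ge3$ tasks, $m$ workers and $K\ge2$ classes. Task $i$ has ground truth $G_i\in[K]$. Worker $j$ has a row-stochastic confusion matrix $\pi^j$ and an *activity* $p_j$. As in Zhang et al. (2014), the entries of the label matrix $X$ are independent, with

$$
\mathbb P(X_{ij}=k)=p_j\pi^j_{G_i,k}\quad(k\in[K]),\qquad \mathbb P(X_{ij}=0)=1-p_j .
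$$

Here $0$ means that no label is given. We call $np_j$ the *workload* of worker $j$.

The *instance* $\omega=(G,p,\pi)$ is deterministic and unknown. For $t\in[1/2,1]$, we write $\omega_t=(G,tp,\pi)$ for the same instance at *budget* $t$. Its data can be generated by keeping each label of $X$ independently with probability $t$.

Let $\rho_g$ be the fraction of tasks in class $g$, and put

$$
B=\sum_jp_j\pi^j,\qquad \eta=\sum_jp_j^3,\qquad \nu=\log(nm),\qquad d=K^2-K+1 .
$$

Thus $B$ is the pooled confusion matrix of the crowd, and $d$ is the number of parameters of one worker.

## 4. Minimax Error Analysis

The error rate of an estimate $\hat G$ is $\mathscr L(\hat G,G)=\frac1n\#\{i:\hat G_i\ne G_i\}$. A *soft rule* $q$ outputs a probability vector $q_i(X)$ for each task. Its squared (Brier) risk is

$$
S(q,\omega)=\mathbb E_\omega\|q(X)-e(G)\|^2,\qquad \|v\|^2=\frac1n\sum_{i,k}v_{ik}^2,
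$$

where $e(G)$ is the $n\times K$ indicator matrix of $G$.

Let $[\omega]$ be the set of instances obtained from $\omega$ by permuting the tasks and permuting the workers. The minimax risks of the instance are

$$
\mathscr E^*(\omega)=\inf_{\hat G}\max_{\omega'\in[\omega]}\mathbb E_{\omega'}\mathscr L(\hat G,G'),\qquad
S^*(\omega)=\inf_q\max_{\omega'\in[\omega]}S(q,\omega'),
$$

where $G'$ is the truth of $\omega'$. The rules in these infima may depend on $\rho$ and on the complete list of pairs $(p_j,\pi^j)$. The *regret* of $q$ is $\mathrm{Reg}(q,\omega)=S(q,\omega)-S^*(\omega)$.

A rule is *symmetric* if permuting the workers leaves the law of its output unchanged, and permuting the tasks permutes the output accordingly. Let $P$ be the law of the truths and labels when the instance is drawn uniformly from $[\omega]$, and let $q_i^*(x)=P(G_i=\cdot\mid X=x)$.

A symmetric rule has constant risk on $[\omega]$, and the Bayes rules for $P$ can be taken symmetric. Hence $\mathscr E^*$ and $S^*$ are the Bayes risks under $P$, and **no symmetric rule has error below $\mathscr E^*(\omega)$ on $\omega$**.

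Suppose that $q$ is symmetric and that $\hat G_i$ maximizes $q_i$, with ties broken at random. Then

$$
\mathrm{Reg}(q,\omega)=\mathbb E_P\|q-q^*\|^2,\qquad
0\le\mathbb E_\omega\mathscr L(\hat G,G)-\mathscr E^*(\omega)\le\sqrt{2\,\mathrm{Reg}(q,\omega)} .\tag{1}
$$

The equality is the orthogonality of conditional expectation. The upper bound follows from $\max_kq^*_{ik}-q^*_{i\hat G_i}\le\sqrt2\,|q_i-q_i^*|_2$.

We assume the following for a constant $\gamma>0$.

**Assumption 1.** We have $p_j\le1/2$ for all $j$, $\sum_jp_j\le1/\gamma$, and $\rho_g\ge\gamma$ for all $g$. The smallest singular value of $B$ is at least $\gamma$, and $B_{gg}\ge B_{gk}+\gamma$ for $k\ne g$.

Only the pooled confusion matrix is restricted. Individual workers may be spammers or adversaries, their matrices may contain zeros, and ability may depend on workload in any way.

Let $L_0\le m$ be the number of distinct confusion matrices. We define the *effective number of clusters* by

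$$
r(\omega)=\inf_{R\ge\nu}\Big[\#\{j:np_j>R\}+\min\big\{(R\nu)^{d/2},\ L_0(R\nu)^{1/2}\big\}\Big].
$$

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\gamma$, and on $\alpha$ where it occurs.

**Theorem 1.** *The WC rule $\hat q$ of Section 5 is symmetric and uses only $X$, $K$ and $\gamma$. For every instance satisfying Assumption 1,*

$$
\int_{1/2}^1\mathrm{Reg}(\hat q,\omega_t)\,dt\le C\Big(\frac{r(\omega)\,\nu}{n}+\eta\Big),\tag{2}
$$

$$
\mathrm{Reg}(\hat q,\omega)\le C\Big(\frac{r(\omega)\,\nu}{\sqrt n}+\eta\Big).\tag{3}
$$

We say that the workloads have *tail index* $\alpha\ge1$ if

$$
\#\{j:np_j>R\}\le nR^{-\alpha}/\gamma\qquad\text{for all }R\ge1 .\tag{4}
$$

This is Zipf's law as an upper envelope: the $j$-th largest workload is at most of order $1+(n/j)^{1/\alpha}$. By Markov's inequality, every instance satisfying Assumption 1 has tail index $1$.

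**Corollary 2.** *Consider any sequence of instances satisfying Assumption 1, with $n\to\infty$, $m\le n^2$ and $\max_jp_j\to0$. Let $\hat G_i$ maximize $\hat q_i$.*

1. *The error of $\hat G$ on $\omega_t$ is $\mathscr E^*(\omega_t)+o(1)$ for all $t\in[1/2,1]$ outside a set of measure $o(1)$.*
2. *Fix $\varepsilon\in(0,1/2]$. Draw $t$ uniformly from $[1-\varepsilon,1]$, keep each label with probability $t$, and apply $\hat G$. The resulting error on $\omega$ is at most $\mathscr E^*(\omega_{1-\varepsilon})+o(1)$.*
3. *The error of $\hat G$ on $\omega$ itself is $\mathscr E^*(\omega)+o(1)$ if the workloads are bounded, if $L_0$ is bounded, or if the tail index is a constant $\alpha>d/2$.*

In this sense, worker clustering is asymptotically at least as accurate as every symmetric method, on each instance separately.

Some restriction on dominant workers is necessary. Take $K=2$ and a single worker of activity $1/2$, and compare two settings with i.i.d. truths:

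- $\rho=(0.5,0.5)$ and $(\pi_{11},\pi_{21})=(0.9,0.1)$;
- $\rho=(0.8,0.2)$ and $(\pi_{11},\pi_{21})=(0.55,0.3)$.

The data have the same law in both, but the optimal decisions on tasks labeled $2$ are opposite.

The next theorem shows that the exponent given by (2) cannot be improved. Let $\mathcal Z_\alpha$ be the set of instances that satisfy Assumption 1 and (4) and have all workloads at most $\sqrt n$.

**Theorem 3.** *Fix $K\ge2$, $\gamma\le1/(2K)$ and $\alpha\ge1$. For all sufficiently large $n$ and $2n\le m\le n^2$,*

$$
\frac{c\,n^{-\frac{2\alpha}{d+2\alpha}}}{(\log n)^{\alpha}}
\ \le\ \inf_q\sup_{\omega\in\mathcal Z_\alpha}\int_{1/2}^1\mathrm{Reg}(q,\omega_t)\,dt
\ \le\ C\,n^{-\frac{2\alpha}{d+2\alpha}}(\log n)^{\frac d2+1}.
$$

*The upper bound is attained by $\hat q$, which does not know $\alpha$. The lower bound holds for all rules, even those that know $t$.*

The proofs are given in Appendices A and B.

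The rate is set by workers whose workload is about $n^{2/(d+2\alpha)}$. Lighter workers fall into few distinguishable types, whose frequencies can be learned by pooling. Heavier workers are few enough to be treated one by one.

## 5. Worker Clustering Model

We use the WC model of Imamura et al. (2018) with two changes. Each cluster has an activity as well as a confusion matrix, and all parameters are integrated out. The model is as follows.

1. The number of clusters is $L\ge1$ with probability $2^{-L}$.
2. The class prior, the cluster weights $\tau$, and each row of the confusion matrices $\Lambda_1,\dots,\Lambda_L$ are uniform on their simplices. The activities $a_1,\dots,a_L$ are uniform on $[0,1]$. All of these are independent given $L$.
3. The truths are i.i.d. from the class prior. Each worker independently joins cluster $l$ with probability $\tau_l$, and then labels as in Section 3 with parameters $(a_l,\Lambda_l)$.

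Let $Q$ be the resulting law. We never assume that the data come from $Q$.

Since $Q$ is invariant under renaming the classes of the truths, we recover the truths from its forecast of further labels. When $x_{ij}=0$, let $x^{ijk}$ be the matrix $x$ with that entry changed to $k$. Define

$$
H^Q_{ik}(x)=\sum_{j:\,x_{ij}=0}\frac{Q(x^{ijk})}{Q(x)} .
$$

This is the rate at which the model expects task $i$ to receive another label $k$. For a task of class $g$, the true rate is close to $B_{gk}$.

Put $\gamma_0=\gamma/2$, and let $\hat B$ be the moment estimate of $B$ from Lemma 4. The **WC rule** is

$$
\hat q_i=\Pi\big(\tilde H_i\hat B^{-1}\big),\qquad \tilde H_{ik}=\min\{H^Q_{ik},\,2/\gamma_0\},
$$

where $\Pi$ is the Euclidean projection onto the simplex. Both $Q$ and $\hat B$ are invariant under permutations of the tasks and workers, so $\hat q$ is symmetric.

The analysis also answers two practical questions raised by Imamura et al.

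*How many clusters are used?* By Lemma 6 and inequality (8), the posterior mean of $L$ has expectation at most $Cr(\omega)\nu$. Under (4), with $m\le n^2$, this is at most $n^{d/(d+2\alpha)}$ up to logarithmic factors. No choice of $L$ is needed.

*Can the minimax error rate be computed without the truths?* By (1), the statistic $\frac1n\sum_i(1-\max_k\hat q_{ik})$ is within $\sqrt{\mathrm{Reg}(\hat q,\omega)}$, in mean absolute difference, of the oracle's posterior error. The expectation of that posterior error is $\mathscr E^*(\omega)$.

## 6. Conclusions

One worker clustering rule asymptotically attains the minimax error rate of each individual crowdsourcing instance, in the senses of Corollary 2. Its squared-loss regret under Zipf's law has the optimal exponent.

Three questions remain open. We do not know whether the exceptional budgets in Corollary 2 can actually occur. The exponent in Theorem 3 is sharp for squared loss, and we do not claim that its square root is sharp for the error rate. Finally, we do not know when variational inference preserves the guarantee.

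## Appendix A. Proof of Theorem 1

Each $\omega_t$ satisfies Assumption 1 with $\gamma_0$ in place of $\gamma$, and neither $r$ nor $\eta$ is larger for $\omega_t$ than for $\omega$. In the lemmas, $\omega$ is any instance satisfying the assumption with $\gamma_0$, and $r=r(\omega)$.

**Lemma 4.** *There is a permutation-invariant estimate $\hat B(X)$, with smallest singular value at least $\gamma_0$, such that $\mathbb E\|\hat B-B\|_F^2\le C(\eta+1/n)$.*

*Proof.* Let $\Theta$ be the compact set of pairs $(\rho,B)$, with $\rho$ in the simplex and $0\le B_{gk}\le1/\gamma_0$, that satisfy the conditions on $\rho$ and $B$ in Assumption 1 with $\gamma_0$. Define $\Phi(\rho,B)=(M_2,M_3)$, where $M_s=\sum_g\rho_gB_g^{\otimes s}$ and $B_g$ is row $g$.

First, $\Phi$ is injective on $\Theta$. Contracting $M_3$ with a vector $v$ gives

$$
M_3[v]M_2^{-1}=B^\top\mathrm{diag}(Bv)B^{-\top}.
$$

Its characteristic polynomial $\prod_g(z-B_gv)$, viewed as a polynomial in $(z,v)$, determines the rows up to order. The position of the largest entry of each row fixes the order, and $M_2$ then determines $\rho$.

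Second, the differential of $\Phi$ is injective. Write a perturbation as $(\dot\rho,EB)$, and express tensors in the basis of the rows of $B$. For $h\ne g$, the $(g,g,h)$ entry of $\dot M_3$ is $\rho_gE_{gh}$. The diagonal entries of $\dot M_2$ and $\dot M_3$ are $\dot\rho_g+2\rho_gE_{gg}$ and $\dot\rho_g+3\rho_gE_{gg}$. These all vanish only if $E=0$ and $\dot\rho=0$.

It follows that $|\theta-\theta'|\le C|\Phi(\theta)-\Phi(\theta')|$ on $\Theta$. Otherwise, along a subsequence, violating pairs would converge to a common point, and their normalized differences would converge to a nonzero kernel vector of the differential.

Finally, let $y_{ij}\in\mathbb R^K$ be the indicator vector of $X_{ij}$, equal to zero if there is no label. For $s=2,3$, put

$$
\hat M_s=\frac1n\sum_i\ \sum_{j_1,\dots,j_s\text{ distinct}}y_{ij_1}\otimes\cdots\otimes y_{ij_s}.
$$

The rows of $X$ are independent, and the number of labels in a row has bounded sixth moment. Each entry of $\hat M_s$ therefore has variance at most $C/n$. Its bias comes from the omitted terms with a repeated index, and is at most $C\sum_jp_j^2\le C\sqrt\eta$. Taking $(\hat\rho,\hat B)$ to minimize $|\Phi-(\hat M_2,\hat M_3)|$ over $\Theta$ proves the lemma. ∎

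For integers $a,b\ge0$, let $\psi_{a,b}(y)$ be $y^a(1-y)^b$ divided by its maximum on $[0,1]$.

**Lemma 5.** *Let $\beta,v\in(0,1]$ and $\beta(a+b)\le R$. For every integer $s\ge0$, some polynomial of degree at most $s$ is within $(2/v)e^{Rv^2-sv}$ of $\psi_{a,b}$ on $[0,\beta]$.*

*Proof.* The function $F(\theta)=\psi_{a,b}(\beta\sin^2(\theta/2))$ is an even trigonometric polynomial. For real $\theta$, put $y_0=\beta\sin^2(\theta/2)$ and $w=\sinh^2(v/2)\le v^2/2$. At the point $\theta\pm\mathrm iv$, the argument $y$ of $\psi_{a,b}$ satisfies

$$
|y|=y_0+\beta w,\qquad |1-y|\le1-y_0+\beta w .
$$

The two right-hand sides sum to $1+2\beta w$. Hence $|F(\theta\pm\mathrm iv)|\le(1+2\beta w)^{a+b}\le e^{Rv^2}$.

Shifting the contour bounds the $k$-th Fourier coefficient of $F$ by $e^{Rv^2-|k|v}$. Discarding the terms with $|k|>s$ gives the stated error. What remains is a polynomial of degree at most $s$ in $\cos\theta$, and therefore in $y_0$. ∎

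The next lemma shows that the WC model describes an arbitrary crowd almost as well as the oracle does. Write $u(x)=P(x)/Q(x)$.

**Lemma 6.** *We have $\mathbb E_P[(\log u(X))^2]\le C(r\nu)^2$. In particular, $D:=\mathbb E_P\log u(X)\le Cr\nu$.*

*Proof.* Given $G$, the *table* $z$ of a worker has entries $z_{gk}$, the number of tasks of class $g$ to which the worker gave label $k$. Let $|z|$ be their sum, and let $f_j$ be the law of the table of worker $j$. This law depends on $G$ only through $\rho$. Given its table, a column of $X$ is uniform among the columns with that table, whatever the worker's parameters.

There are at most $T=(n+1)^{K^2}$ tables. Put

$$
\epsilon=T^{-1}(nm)^{-4},\qquad \bar f=\frac1m\sum_jf_j ,
$$

and note that $\log(1/\epsilon)\le C\nu$.

*Step 1: some matrix $(\tilde f_j(z))$ of rank at most $Cr$ satisfies $|f_j(z)-\tilde f_j(z)|\le\epsilon$ for all $j,z$.*

Fix $R\ge\nu$. In the definition of $r$, it suffices to consider $R\le\max\{n,\nu\}$. For workers with $np_j>R$, keep the row $f_j$ unchanged.

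For the other workers, Chernoff's bound gives $\mathbb P(|z|>R')\le e^{2R-R'}\le\epsilon$, where $R'=CR$. We set $\tilde f_j(z)=0$ on these tables.

For $|z|\le R'$, use the coordinates $\pi^j_{gk}=y^j_{gk}\prod_{k'<k}(1-y^j_{gk'})$, with $y^j_{gk}\in[0,1]$ and $y^j_{gK}=1$. Then

$$
f_j(z)=b(z)\,\psi_{|z|,\,n-|z|}(p_j)\prod_{g=1}^K\prod_{k=1}^{K-1}\psi_{z_{gk},\,\sum_{k'>k}z_{gk'}}(y^j_{gk}).
$$

Here $b(z)\le1$, because it is the largest probability of $z$ over all worker parameters.

Apply Lemma 5 to each of these $d$ factors, with $R'$ in place of $R$ and $v=\sqrt{\nu/R'}$. Take $\beta=\min\{1,R/n\}$ for the first factor and $\beta=1$ for the others. Degree $C\sqrt{R\nu}$ gives error at most $\epsilon/(2d)$ in each factor, and hence at most $\epsilon$ in the product.

The resulting polynomial in $(p_j,y^j)$ has coefficients that depend only on $z$, and uses a fixed set of at most $C(R\nu)^{d/2}$ monomials. This bounds the rank of these rows. Alternatively, approximating only the first factor gives rank at most $C\sqrt{R\nu}$ for each distinct confusion matrix. Optimizing over $R$ proves the claim.

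*Step 2: replacing the permutation by independent sampling.*

Let $P^\circ$ be the model in which the truths are i.i.d. from $\rho$ and each worker's parameters are drawn independently and uniformly from the true list. There are at most $(n+1)^K$ possible class proportions, and $\rho$ is the most likely one under $P^\circ$. Hence $P(G)/P^\circ(G)\le(n+1)^K$.

Given $G$, with observed tables $z_1,\dots,z_m$, the likelihood ratio of $P$ to $P^\circ$ is

$$
\frac1{m!}\sum_\sigma\prod_j\frac{f_{\sigma(j)}(z_j)}{\bar f(z_j)} .
$$

Its second moment under $P^\circ$ is $\mathrm{per}(\Gamma)/m!$, where $\Gamma_{jj'}=\sum_zf_j(z)f_{j'}(z)/\bar f(z)$. Tables with $\bar f(z)=0$ are omitted. The matrix $\Gamma/m$ is positive semidefinite and stochastic, so its eigenvalues $\lambda_1,\dots,\lambda_m$ lie in $[0,1]$.

Following Han and Niles-Weed (2024), let $\xi$ be a circular complex Gaussian vector with covariance $\Gamma$. Then $Y=|\xi|^2/m$ has the law of $\sum_l\lambda_lE_l$, with independent standard exponential variables $E_l$. Put $s=m/(m+1)$. Wick's formula and the AM–GM inequality give

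$$
\frac{\mathrm{per}(\Gamma)}{m!}=\frac{\mathbb E\prod_j|\xi_j|^2}{m!}\le\frac{\mathbb EY^m}{m!}\le s^{-m}\,\mathbb Ee^{sY}\le e\prod_l\frac1{1-s\lambda_l}\le e\,(m+1)^{\sum_l\lambda_l}.
$$

The last step uses the convexity of $\lambda\mapsto-\log(1-s\lambda)$.

To bound $\sum_l\lambda_l$, write $\Gamma/m=AA^\top$ with $A_{jz}=f_j(z)/\sqrt{m\bar f(z)}$. Let $\tilde A_{jz}=\tilde f_j(z)/\sqrt{m\bar f(z)}$ if $\bar f(z)\ge\epsilon$, and $\tilde A_{jz}=0$ otherwise. Then $\tilde A$ has rank at most $Cr$, and

$$
\|A-\tilde A\|_F^2\le T\epsilon+Tm\epsilon\le1 .
$$

Since every $\lambda_l\le1$, the Eckart–Young theorem gives $\sum_l\lambda_l\le Cr+1$. Therefore

$$
\mathbb E_P\frac{P(G,X)}{P^\circ(G,X)}\le e^{Cr\nu}.\tag{5}
$$

*Step 3: reducing to few clusters.*

By Step 1 and Carathéodory's theorem, there are weights $\tau_j$, supported on $L\le Cr+1$ workers, with $\sum_j\tau_j\tilde f_j=\frac1m\sum_j\tilde f_j$. Hence $f'=\sum_j\tau_jf_j$ satisfies $|f'-\bar f|\le2\epsilon$. Let $P'$ be the WC model with these $L$ clusters and class prior $\rho$.

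Let $\mathcal A$ be the event that every observed table has $\bar f(z_j)\ge4m\epsilon$. Each table has law $\bar f$ under $P$, so $P(\mathcal A^c)\le4m^2T\epsilon\le4(nm)^{-2}$. On $\mathcal A$,

$$
\frac{P'(G,X)}{P^\circ(G,X)}=\prod_j\frac{f'(z_j)}{\bar f(z_j)}\ge\Big(1-\frac1{2m}\Big)^m\ge\frac12 .
$$

*Step 4: prior mass.*

Given $L$, the WC parameters range over a product $\Sigma$ of simplices of total dimension at most $CL$. Here we regard $(a_l,1-a_l)$ as a point of a simplex. The likelihood of $(G,X)$ is a polynomial in the simplex coordinates, with nonnegative coefficients and degree at most $4nm$.

Let $\theta'$ be the parameter of $P'$, and put $\delta=1/(8nm)$. The set $(1-\delta)\theta'+\delta\Sigma$ has prior mass $\delta^{\dim\Sigma}$ given $L$. On this set, the likelihood is at least $(1-\delta)^{4nm}P'(G,X)\ge P'(G,X)/2$. Thus

$$
Q(G,X)\ge e^{-CL\nu}P'(G,X).\tag{6}
$$

The same argument, applied to one cluster with activity $1/2$ and uniform rows, gives $Q(x)\ge e^{-Cnm}$ for every $x$.

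*Step 5: conclusion.*

If $W\ge0$ and $\mathbb EW\le e^a$ with $a\ge0$, Markov's inequality gives $\mathbb E(\log_+W)^2\le2a^2+4$. Now write

$$
u(X)=\frac{P(G,X)}{P^\circ(G,X)}\cdot\frac{P^\circ(G,X)}{Q(G,X)}\cdot\frac{Q(G\mid X)}{P(G\mid X)} .
$$

The first factor satisfies (5). The second is at most $e^{Cr\nu}$ on $\mathcal A$, by Step 3 and (6). The third has mean at most $1$ under $P$. On $\mathcal A^c$, we use $\log u\le Cnm$. Together these give $\mathbb E_P(\log_+u)^2\le C(r\nu)^2$.

Finally, $\mathbb E_P[1/u]\le1$, so the negative part of $\log u$ has second moment at most $4$. ∎

We now connect this description of the data to the estimation of the truths. Let $\varphi(a,b)=a\log(a/b)-a+b\ge0$, and define

$$
J=\mathbb E_P\sum_{(i,j,k):\,X_{ij}=0}\varphi\Big(\frac{P(X^{ijk})}{P(X)},\frac{Q(X^{ijk})}{Q(X)}\Big).
$$

**Lemma 7.** $\mathrm{Reg}(\hat q,\omega)\le C\big((J+1)/n+\eta\big)$.

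*Proof.* Define $H^P$ like $H^Q$, with $P$ in place of $Q$. For a fixed instance, adding the label $(i,j,k)$ multiplies the likelihood by $p_j\pi^j_{G_i,k}/(1-p_j)$. Hence

$$
H^P_{ik}=\mathbb E_P[\mu_{ik}\mid X],\qquad \mu_{ik}=\sum_{j:\,X_{ij}=0}\frac{p_j\pi^j_{G_i,k}}{1-p_j}\le\frac2{\gamma_0},
$$

where $(G,p,\pi)$ denotes the randomly permuted instance.

Given that instance, $\mu_{ik}$ has mean $B_{G_i,k}$ and variance at most $2\eta$. The matrix $B$ is the same throughout $[\omega]$. Jensen's inequality therefore gives

$$
\mathbb E_P\|H^P-q^*B\|^2\le2K\eta .
$$

The log-sum inequality gives $\sum_j\varphi(a_j,b_j)\ge\varphi(\sum_ja_j,\sum_jb_j)$, and we also have $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$. Truncation at $2/\gamma_0$ can only move $H^Q_{ik}$ closer to $H^P_{ik}$. Thus

$$
\mathbb E_P\|\tilde H-H^P\|^2\le\frac{8J}{\gamma_0n}.
$$

Since $\Pi$ is a contraction that fixes $q_i^*$,

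$$
\|\hat q-q^*\|\le\gamma_0^{-1}\big(\|\tilde H-H^P\|+\|H^P-q^*B\|+\|B-\hat B\|_F\big).
$$

Lemma 4 and (1) complete the proof. ∎

**Proof of Theorem 1.** First, we express $J$ through a derivative in the budget. Let $|x|$ be the number of labels in $x$, and define

$$
\mathcal DF(x)=|x|F(x)-\sum_{(i,j,k):\,x_{ij}=0}F(x^{ijk}).
$$

Suppose that $F$ is a mixture of DS laws, and that $F_t$ is obtained by multiplying all activities by $t$. Differentiating the product formula for the likelihood gives $t\,\partial_tF_t=\mathcal DF_t$.

Write $x\to x'$ when $x'$ is $x$ with one more label. Each $x'$ has exactly $|x'|$ predecessors, and the support of $P$ is closed under deleting labels. Therefore, with $x$ ranging over this support,

$$
\begin{aligned}
J&=\sum_{x\to x'}\Big[P(x')\log\frac{u(x')}{u(x)}-P(x')+u(x)Q(x')\Big]\\
&=\sum_x\mathcal DP(x)\log u(x)-\sum_xu(x)\,\mathcal DQ(x).
\end{aligned}\tag{7}
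$$

Second, we bound the last sum using the prior on the activities. Let $Q^{(L)}$ be $Q$ conditioned on $L$. The function

$$
t^LQ_t^{(L)}(x)=\int_{[0,t]^L}Q^{(L)}(x\mid a)\,da
$$

is nondecreasing in $t$. Differentiating at $t=1$ gives $-\mathcal DQ^{(L)}\le LQ^{(L)}$. Consequently,

$$
-\sum_xu(x)\,\mathcal DQ(x)\le\mathbb E_P\big[\mathbb E_Q(L\mid X)\big]\le2D+2\log\mathbb E_Qe^{L/2}\le2D+4 .\tag{8}
$$

The middle step uses the inequality $\mathbb E_Ph\le D+\log\mathbb E_Qe^h$ for functions $h$ of $X$, followed by Jensen's inequality.

Third, we prove (2). Let $J(t)$ and $D(t)$ be the values of $J$ and $D$ for $\omega_t$, with the same $Q$ for every $t$. The support of $P_t$ does not depend on $t$, so the term $\sum_x\mathcal DP\log u$ in (7) equals $tD'(t)$. Since $J$ and $D$ are nonnegative, (7), (8) and Lemma 6 give

$$
\int_{1/2}^1J(t)\,dt\le\int_{1/2}^1\frac{J(t)}t\,dt\le D(1)+2\sup_tD(t)+4\le Cr\nu .
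$$

Lemma 7 now yields (2).

Finally, we prove (3). The term $\sum_x\mathcal DP\log u$ also equals $\mathbb E_P[Z\log u(X)]$, where

$$
Z=\sum_{i,j}\frac{\mathbf 1\{X_{ij}\ne0\}-p_j}{1-p_j}
$$

is the derivative at $t=1$ of the log-likelihood of the permuted instance. Given that instance, the terms of $Z$ are independent and centered, so $\mathbb EZ^2\le2n/\gamma$. The Cauchy–Schwarz inequality, Lemma 6 and (8) give $J\le C\sqrt n\,r\nu$. Lemma 7 yields (3). ∎

**Proof of Corollary 2.** We have $\nu\le3\log n$ and $\eta\le\max_jp_j^2/\gamma\to0$. Under (4), the choice $R=n^{2/(d+2\alpha)}$ gives, for large $n$,

$$
r\le Cn^{d/(d+2\alpha)}\nu^{d/2}.\tag{9}
$$

With $\alpha=1$, the right-hand side of (2) tends to zero. Part 1 follows from Markov's inequality and (1).

For part 2, note that $\mathscr E^*(\omega_t)$ is nonincreasing in $t$, since a rule may discard labels at random. Average (1) over $[1-\varepsilon,1]$ and apply (2).

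For part 3, it suffices by (1) and (3) to show that $r\nu=o(\sqrt n)$. For bounded workloads, take $R=\nu$. For bounded $L_0$, take $R=n^{2/3}$, which gives $r=O(n^{1/3}\sqrt\nu)$. For $\alpha>d/2$, use (9). ∎

## Appendix B. Proof of Theorem 3

On $\mathcal Z_\alpha$ we have $\eta\le1/(\gamma n)$, so the upper bound follows from (2) and (9).

For the lower bound, we construct workers whom the oracle can recognize from its list, but whose exact parameters cannot be learned from the data. Let $C_0$ be a large constant, and put

$$
R=n^{\frac2{d+2\alpha}}\log n,\qquad M=\Big\lfloor\frac{n(2R)^{-\alpha}}{8K}\Big\rfloor,\qquad h=\sqrt{\frac{C_0\log n}R},\qquad \delta=\frac1{8\sqrt{KR}} .
$$

**First, we construct the instances.** There are $n$ *light* workers with activity $1/n$ and identity confusion matrices, and $M$ *heavy* workers. All other workers have activity zero.

A heavy worker has activity $w_jR/n$, with $w_j\in[1,2]$. The first $K-1$ entries of each row of its matrix are within $1/(4K^2)$ of $1/K$. A grid of mesh $h$ in this $d$-dimensional box has at least $ch^{-d}$ points, which exceeds $M$ for large $n$. Give the heavy workers distinct grid points. The matrices $W^j=w_j\pi^j$ of any two of them then differ by at least $h/K$ in some entry.

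For $\theta\in\{0,1\}^M$, move mass $\theta_j\delta$ from $\pi^j_{12}$ to $\pi^j_{11}$. For large $n$, all entries of the heavy workers' matrices remain at least $1/(2K)$, and the matrices $W^j$ remain separated by $h/(2K)$.

Draw $\theta$ uniformly, and draw the truths independently and uniformly. Except with probability $Ke^{-cn}$, every $\rho_g$ is at least $1/(2K)$. In that case the instance belongs to $\mathcal Z_\alpha$. Indeed, the heavy workers have total activity at most $1/(8K)$, so $\|B-I\|_{\mathrm{op}}\le1/8$ and Assumption 1 holds. Condition (4) holds by the choice of $M$. Also $2R\le\sqrt n$ for large $n$, because $d+2\alpha\ge5$.

**Second, we bound the oracle's risk.** Fix $t\in[1/2,1]$. When $\theta$ and the identities of the workers are known, the posterior of the truths is

$$
q^\theta_{ig}(X)\ \propto\prod_{j:\,X_{ij}\ne0}\pi^j_{g,X_{ij}} .
$$

Suppose that every $\rho_g\ge1/(2K)$. We show that a symmetric rule that knows $[\omega_t]$ can reproduce $q^\theta$ with probability $1-C/n$.

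The rule declares a worker heavy if that worker gave more than $R/4$ labels. By Chernoff's bound, all these decisions are correct except with probability $me^{-cR}$.

The light workers reveal each truth independently with probability $s=1-(1-t/n)^n\ge1/3$. For a heavy worker $j$, count the revealed tasks of class $g$ to which $j$ gave label $k$. This count is binomial with mean $\rho_gstRW^j_{gk}\le2R$. By Bernstein's inequality, with probability at least $1-1/n$, all these counts are within $C\sqrt{R\log n}$ of their means.

The counts then determine every $W^j$ to within $C\sqrt{\log n/R}$, which is less than $h/(4K)$ when $C_0$ is large enough. Matching each heavy worker to the nearest entry of the known list therefore recovers all the matrices exactly. Since the squared loss is at most $2$,

$$
S^*(\omega_t)\le S(q^\theta,\omega_t)+C/n .
$$

Average over $(G,\theta)$ and use the orthogonality of conditional expectation. For every rule $q$, we obtain

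$$
\mathbb E\,\mathrm{Reg}(q,\omega_t)\ge\mathbb E\|q-q^\theta\|^2-C/n .\tag{10}
$$

**Third, we apply Assouad's method.** By convexity, we may assume that $q$ is deterministic. For a heavy worker $j$, let $T_j(X)$ be the set of tasks whose only label is a $1$ given by $j$. These sets are disjoint. Given $\theta$, the size $|T_j|$ is binomial with mean at least $cR$, so $|T_j|\ge cR/2$ with probability at least $3/4$.

For $i\in T_j$, we have $q^\theta_{i1}=\pi^j_{11}/\sum_g\pi^j_{g1}$. Flipping $\theta_j$ changes this value by at least $c\delta$.

Fix the other bits, and let $F_0$ and $F_1$ be the laws of $X$ for the two values of $\theta_j$. Bounding the divergence of the changed row by its $\chi^2$ divergence gives

$$
\mathrm{KL}(F_0\,\|\,F_1)\le2R\cdot4K\delta^2=\frac18 .
$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Hence

$$
\sum_x\min\{F_0(x),F_1(x)\}\,|T_j(x)|\ge cR/4 .
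$$

For each $x$ and each $i\in T_j(x)$, the squared distances from $q_{i1}(x)$ to its two possible targets sum to at least $(c\delta)^2/2$. Thus the tasks in $T_j$ contribute at least a constant multiple of $R\delta^2/n=1/(64Kn)$ to $\mathbb E\|q-q^\theta\|^2$. Summing over $j$ gives

$$
\mathbb E\|q-q^\theta\|^2\ge cM/n .\tag{11}
$$

**Finally, we combine the bounds.** The prior on $(G,\theta)$ does not depend on $t$, so we may integrate (10) and (11) over $t$, even if the rule depends on $t$. Regrets are bounded by $2$ in absolute value, so restricting the prior to $\mathcal Z_\alpha$ changes the average by $O(e^{-cn})$. Since $M\to\infty$, for large $n$ we have

$$
\sup_{\omega\in\mathcal Z_\alpha}\int_{1/2}^1\mathrm{Reg}(q,\omega_t)\,dt\ \ge\ \frac{cM-C}{n}\ \ge\ c'\,n^{-\frac{2\alpha}{d+2\alpha}}(\log n)^{-\alpha}.
$$

This proves the theorem. ∎
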